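# Interference Weighted Discrimination and the Exact Minimax Error of High-Dimensional Classification

Claude

*Autonomous unpublished manuscript*

The asymptotic theory of weighted Distance Weighted Discrimination (DWD) rests on a geometric representation that fails for a scale mixture of normals proposed by Kent. We show that mixtures of this kind are the hardest case. Over all pairs of populations obeying moment bounds, with no independence or ellipticity assumption, we find the exact limit of the minimax classification error when the minority sample size grows more slowly than the dimension. The result covers any imbalance and any of the usual within-class error criteria. The limit is attained by weighting each observation inversely to its squared inner products with the others. In the balanced case two normal components are least favorable, and there is a phase transition. Below a critical signal level the Gaussian error formula can be guaranteed for every population. Above it that formula cannot be guaranteed, the minimax error decays only polynomially, and no choice of class weights makes DWD minimax.

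KEY WORDS: High dimensional, low sample-size data; Least favorable distribution; Minimax classification; Scale mixture; Unbalanced data.

## 1. INTRODUCTION

Distance Weighted Discrimination (DWD; Marron, Todd, and Ahn 2007) is a linear classifier built for high-dimensional, low sample-size (HDLSS) data. Qiao et al. (2010) adapted it to unbalanced samples by attaching a weight to each class. They judged the result by Overall Misclassification (OM) and by the Mean, Mean Square, and Maximal Within Group Errors (MWGE, MSWGE, MaxWGE). Two questions lie behind that work. Which weights are best when the dimension $d$ is large, and how small can the errors then be made?

Their analysis uses the geometric representation of Hall, Marron, and Neeman (2005), in which each sample is nearly a regular simplex. They also record John Kent's objection to it. An equal mixture of $N_d(0,I)$ and $N_d(0,10I)$ has spherical covariance and bounded fourth moments, yet its pairwise distances remain random. Qiao et al. exclude this example by requiring independent sphered coordinates.

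Later theory has mostly kept restrictions of this kind. Egashira, Yata, and Aoshima (2021) correct the bias of DWD, and Wang et al. (2022) justify cubed class weights for independent sub-Gaussian noise. For the scale-adjusted centroid rule of Chan and Hall (2009), Aoshima and Yata (2014) obtain a Gaussian error formula under independence-type moment conditions. The closest optimality result is that of Hall and Pham (2010). With samples of size about $n$, they show that this rule is accurate when the squared distance between the means is a large multiple of $(d/n)^{1/2}$, and that no rule is accurate when the multiple is small. This identifies the critical order of the signal, but not the attainable error.

Scale mixtures have been studied as models in their own right. Adomaityte, Sicuro, and Vivo (2023) use the replica method to compute errors for a given mixture when $d$ is proportional to $n$. Feng, Liu, and Ma (2021) find optimal norm-based weights for testing an elliptical mean. The minimax classifier of Lanckriet et al. (2002) is distribution-free, but its guarantee is formulated in terms of known moments. To our knowledge, the exact minimax error has not been found for any nonparametric HDLSS model containing Kent's example.

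We determine this error, in the spirit of Huber (1964). The main step is a replacement for the geometric representation. Once the observations are optimally weighted, every pair of populations gives a problem no harder than some pair of spherical normal scale mixtures satisfying the same variance bounds. The reduction loses no constant, so it can be matched by a lower bound for all classifiers.

The consequences can be read on the scale of a signal level $c$ for which the Gaussian error is $\Phi(-c)$. With balanced classes and $c=2$, the Gaussian value of 2.3% can be guaranteed over our whole model, whereas the centroid rule can have error 4.1%. At $c=4$ the Gaussian value is 0.003%, but every classifier has worst-case error above 0.25%.

Two ideas are borrowed. Typical projections of high-dimensional distributions are known to be normal scale mixtures (Diaconis and Freedman 1984; Dümbgen and Del Conte-Zerial 2013). Reweighting a sample to reduce a norm of its covariance is standard in robust estimation (Diakonikolas and Kane 2023). The new point is that one particular reweighting makes the mixing law satisfy exactly the constraints of the spherical model.

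Section 2 develops the weighting scheme, Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. INTERFERENCE WEIGHTED DISCRIMINATION

For $s\in\{+,-\}$, identified with $\pm1$, we observe $n_s$ independent vectors from a population $P_s$ on $\mathbb R^d$ with mean $\mu_s$ and covariance $\Sigma_s$. Write $E_s$ for expectation over $X\sim P_s$, put $Z=X-\mu_s$, and define

$$\delta=\mu_+-\mu_-,\qquad \frac1n=\frac1{n_+}+\frac1{n_-},\qquad p_s=\frac n{n_s}.$$

Thus $p_++p_-=1$, and $n$ has the order of the smaller sample size.

### 2.1 Formulation With Observation Weights

Weighted DWD minimizes $\sum_iW_i\,\ell(r_i)$ over $\|u\|\le1$ and $b$, where $r_i=y_i(u^Tx_i+b)$. The loss is $\ell(r)=1/r$ for $r>C^{-1/2}$ and $\ell(r)=2\sqrt C-Cr$ otherwise. The optimality conditions are

$$u=\frac{\omega}{\|\omega\|},\qquad \omega=\sum_i\alpha_iy_ix_i,\qquad \alpha_i\propto W_i|\ell'(r_i)|,\qquad \sum_{y_i=s}\alpha_i=1,\tag{1}$$

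provided $\omega\neq0$. The DWD direction is therefore a difference of weighted centroids. Conversely, any such difference with positive $\alpha_i$ is the DWD direction for $W_i=\alpha_i/|\ell'(r_i)|$. Choosing observation weights is thus equivalent to choosing the $\alpha_i$, and we work with these directly.

### 2.2 The Optimal Weighting Scheme

Let $\alpha_i$ be proportional to $w_s(x_i)$ within class $s$. For a pair of functions $w=(w_+,w_-)$, define

$$B_w=d^{-1/2}\sum_sp_sE_s[w_s(X)^2ZZ^T],\qquad Q(w)=\operatorname{tr}B_w^2,$$

$$N_w(z)=d^{-1/2}z^TB_wz=\sum_sp_sE_s[w_s(X)^2\kappa(z,Z)],\qquad \kappa(z,z')=\frac{(z^Tz')^2}{d}.\tag{2}$$

We call $N_w(z)$ the *interference* at $z$. It will be the limiting variance of the discriminant score of a new point with noise $z$. Our scheme is to

$$\text{minimize }Q(w)\quad\text{subject to}\quad E_+w_+=E_-w_-=1.\tag{3}$$

A formal calculation explains this choice. Let $H_s(Y)=1/E_s(1/Y)$ denote a harmonic mean. At a minimizer, put $\beta=Q^{1/2}$ and $a=N_w(Z)/\beta$. Stationarity gives $w_s=H_s(a)/a$. Since $Q=\sum_sp_sE_s[w_s^2N_w]$, it follows that $\beta=\sum_sp_sH_s(a)$. Together with the Cauchy–Schwarz inequality, this gives

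$$N_w(Z)=a\sum_sp_sH_s(a),\qquad E_sa\le(\operatorname{tr}\Sigma_s^2/d)^{1/2}.$$

These are the relations that hold for $Z\mid a\sim N_d(0,aI)$ with inverse-variance weights, although no model was assumed.

Interference cannot be replaced by the squared norm. Suppose that in both classes $2^{1/4}Z$ has $\epsilon^2d$ independent $N(0,1/\epsilon)$ coordinates. Let the remaining block be zero with probability $q$ and standard normal otherwise. For small $\epsilon$, inverse-norm weighting retains essentially only the fraction $q$ of short vectors. The interference is then about $1/(2q)$ at every typical point. This can be arbitrarily large, even though $\operatorname{tr}\Sigma_s^2\le d$.

### 2.3 Criteria and an Adaptive Weighting Procedure

Let $e=(e_+,e_-)$ be the within-class errors of a possibly randomized classifier, given its training data. We allow any criterion

$$\rho(e)=\max_{\lambda\in\Lambda}(\lambda_+e_++\lambda_-e_-),$$

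where $\Lambda\subset[0,\infty)^2$ is compact and convex. This includes OM with arbitrary costs and priors, MWGE $=(e_++e_-)/2$, MSWGE $=\{(e_+^2+e_-^2)/2\}^{1/2}$, and MaxWGE $=\max_se_s$. The *risk* is $E\rho(e)$.

Fix $\eta\in(0,1/2)$, and put $k=\lfloor\sqrt n\rfloor$ and $K=k^{1/8}$. Set aside five blocks, each containing $k$ observations from each class. The remaining observations form the *main sample*. Let $m_j$ be the average of block $j$, and define

$$\hat\kappa(x,x')=\min\left[\{(x-m_1)^T(x'-m_2)\}^2/d,\;K\right].$$

*Step 1.* Write block 3 as pairs $(x_j^+,x_j^-)$, $j=1,\dots,k$. Start from $w^{(1)}\equiv1$. Obtain $w^{(j+1)}$ by truncating $w^{(j)}-k^{-1/2}h^{(j)}$ pointwise to $[\eta,1/\eta]$, where

$$h_s^{(j)}(x)=4p_sw_s^{(j)}(x)\sum_tp_t\,w_t^{(j)}(x_j^t)^2\,\hat\kappa(x,x_j^t)+2K\{w_s^{(j)}(x_j^s)-1\}.$$

Let $\hat w=k^{-1}\sum_{j\le k}w^{(j)}$.

*Step 2.* Form $\omega$ in (1) from the main sample, with $\alpha_i\propto\hat w_{y_i}(x_i)$ within each class. For a new point $x$, compute

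$$S(x)=\sqrt{n/d}\;\omega^T(x-m_4),\qquad V(x)=\sum_sp_s\operatorname*{ave}_{y_i=s}\;\hat w_s(x_i)^2\,\hat\kappa(x,x_i),$$

where the averages are over the main sample.

*Step 3.* With $j_0=\lceil\log k\rceil$, cut both axes of the $(S,V)$ plane at the multiples of $1/j_0$ in $[-j_0,j_0]$. Assign to each cell a probability of predicting $+$, chosen to minimize $\rho$ of the empirical errors on block 5.

We call this rule *Interference Weighted Discrimination* (IWD). Step 1 is averaged stochastic gradient descent (Nemirovski et al. 2009) for a penalized form of (3). Once it has been run, evaluating $\hat w$ at a point takes $O(kd)$ operations. Step 3 is a small convex program that lets the cut-off depend on the interference. We refer to blocks 1–3 as the *pilot*.

## 3. THEORETICAL RESULTS

Throughout, $d\to\infty$ with $n\to\infty$ and $d/n\to\infty$. The $p_s$ converge, and we use the same symbols for their limits. The growth of $n$ may be arbitrarily slow. One $p_s$ may tend to zero, and the majority sample may be larger than $d$.

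### 3.1 Mixture Representation for Two Samples

Fix $c,\sigma_+,\sigma_->0$, and fix sequences $L_d,M_d\to\infty$ with $L_d=o(\sqrt{d/n})$ and $M_d=n^{o(1)}$. Write $\sigma_{\max}$ and $\sigma_{\min}$ for the larger and smaller of $\sigma_\pm$.

**Assumption 1.** The pair $(P_+,P_-)$ belongs to the class $\mathcal P_d$ defined by the following conditions.

(i) $\|\delta\|^2=2c\sqrt{d/n}$.

(ii) $\operatorname{tr}\Sigma_s^2\le\sigma_s^4d$.

(iii) The largest eigenvalue of each $\Sigma_s$ is at most $L_d$.

(iv) $E|Z^TZ'|^3\le M_d\,d^{3/2}$ for independent centered observations from the same or different classes.

Condition (i) places the signal at the critical order. Some condition like (iii) is necessary, because a variance along $\delta$ much larger than $\|\delta\|^2$ can make even known populations indistinguishable. Condition (iv) follows from (ii) if all one-dimensional projections have uniformly bounded kurtosis. The two populations may otherwise have unrelated shapes.

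A *Kent pair* consists of populations $X=\mu_s+\sqrt a\,g$, where $g\sim N_d(0,I)$ is independent of $a\sim G_s$. Call $G=(G_+,G_-)$ *admissible* if $a>0$, $E_s(1/a)<\infty$, and $E_sa\le\sigma_s^2$ for both classes. Put

$$\nu(G)=p_+H_+(a)+p_-H_-(a).$$

**Theorem 1.** Let $\gamma=1+4\eta\sigma_{\max}^2/\sigma_{\min}^2$. There are events for the pilot, with probability tending to one uniformly over $\mathcal P_d$, for which the following holds. Fix any sequence of populations in $\mathcal P_d$ and of pilots in these events. Every subsequence has a further subsequence along which:

(a) For a new point $X_0$ from class $s$, the conditional law of $(S(X_0),V(X_0))$ given the training data converges weakly, in probability, to the law of $(sc+\sqrt V\xi,\,V)$. Here $V$ has a nonrandom law $\Gamma_s$ on $[0,\infty)$, and $\xi\sim N(0,1)$ is independent of $V$.

(b) Either $V=0$ almost surely in both classes, or there is an increasing affine map $V\mapsto a$, common to both classes, such that the resulting pair $G$ of laws of $a$ is admissible and

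$$V\le\gamma^2a\,\nu(G).$$

### 3.2 The Exact Minimax Error

Consider the bivariate problem of deciding $s$ from $a\sim G_s$ and $S\mid a\sim N(sc,\,a\nu(G))$. Let $g_s$ be the density of $G_s$ with respect to $\bar G=G_++G_-$. By the minimax theorem, the best value of $\rho$ in this problem is

$$r(G)=\max_{\lambda\in\Lambda}\int\psi\left(\lambda_+g_+(a),\,\lambda_-g_-(a),\,\frac{c}{\sqrt{a\nu(G)}}\right)d\bar G(a),\tag{4}$$

where $\psi(x,y,t)=\inf_b\{x\Phi(b-t)+y\Phi(-b-t)\}$. Define

$$R=\sup\{r(G):G\text{ admissible}\}.$$

The following is our main result.

**Theorem 2.**

(a) With the infimum taken over all classifiers,

$$\lim_{d\to\infty}\;\inf\;\sup_{\mathcal P_d}E\rho(e)=R.$$

In the definition of $R$, it suffices to consider pairs supported on at most seven points in all.

(b) IWD satisfies

$$\limsup_{d\to\infty}\;\sup_{\mathcal P_d}E\rho(e)\le R+\eta\,\rho(1,1)\,\sigma_{\max}^2/\sigma_{\min}^2.$$

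Hence it is asymptotically minimax if $\eta\to0$ sufficiently slowly.

(c) For each finitely supported admissible $G$, the limiting minimax risk over Kent pairs with this known $G$ and unknown means satisfying (i) is $r(G)$. IWD attains it for every sufficiently small fixed $\eta$.

Thus the full nonparametric problem is exactly as hard as its spherical subproblem. By part (c), protection against the worst case costs nothing at easier Kent pairs, including normal ones. For fixed $\eta$, IWD uses no knowledge of $c$, $\sigma_\pm$, $L_d$, $M_d$, or $G$.

### 3.3 The Least Favorable Mixture

Call the problem *balanced* if $n_+=n_-$ and $\sigma_+=\sigma_-=1$. Let $t_0\approx1.19$ maximize $t^2\Phi(-t)$ over $t>0$, and let $\kappa_0\approx0.166$ be the maximum.

**Theorem 3.** In the balanced problem, MWGE, MSWGE, and MaxWGE have the same minimax limit,

$$R(c)=\max\left\{E\,\Phi(-c/\sqrt Y):\;Y>0,\;(EY)^2E(1/Y)\le1\right\}.\tag{5}$$

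(a) Some Kent pair with $G_+=G_-$ and at most two components is least favorable.

(b) There is a constant $c_*\in[2,\,2.41)$ such that $R(c)=\Phi(-c)$ for $c\le c_*$ and $R(c)>\Phi(-c)$ for $c>c_*$.

(c) $R(c)\ge\kappa_0/(4c^2)$ for $c\ge1$, and $c^2R(c)\to\kappa_0/4$ as $c\to\infty$.

The transition reflects two opposing effects of unequal scales. Noisy test points are harder to classify, while quiet training points locate the means more precisely. The second effect prevails up to $c_*$, and the first prevails beyond it.

### 3.4 Class Weights Are Not Enough

**Theorem 4.** Consider the balanced problem under any criterion in Theorem 3, and linear rules with an arbitrary data-dependent cut-off.

(a) If $c>t_0$, every rule using the unweighted centroid direction has $\liminf\sup_{\mathcal P_d}E\rho(e)\ge\kappa_0/c^2>R(c)$.

(b) If $c>c_*$, every rule using a DWD direction with class weights $W_i=W(y_i)>0$ has $\liminf\sup_{\mathcal P_d}E\rho(e)>R(c)$. This holds even if $W(+1)$, $W(-1)$, and $C$ are chosen from the data.

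Part (b) covers both the fixed and the adaptive schemes of Qiao et al. (2010). By part (a) and Theorem 3(c), observation weights improve on the centroid rule's worst-case error by a factor of at least four as $c\to\infty$.

## 4. CONCLUSION

Kent's example was introduced to mark a limit of the geometric representation. Theorems 2 and 3 show that mixtures of the same form determine the limit of distribution-free classification. They also identify the weights that reach this limit.

The theory requires $n\to\infty$, although at no particular rate. Exact values for fixed $n$, for bounded $d/n$, and for eigenvalues comparable to $\|\delta\|^2$ are not obtained here. The block sizes in IWD were chosen to simplify the proofs, and we make no claim about its finite-sample performance.

## APPENDIX

In the first two proofs, constants in $O(\cdot)$ depend only on $\eta$, $c$, and $\sigma_\pm$. Let $\mathcal W$ be the set of weight pairs with values in $[\eta,1/\eta]$, viewed in $L^2(P_+)\oplus L^2(P_-)$. Define

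$$J(w)=Q(w)+K\sum_s(E_sw_s-1)^2,\qquad \zeta=\max_{s,t}E\big[\,|\hat\kappa(X,X')-\kappa(Z,Z')|\;\big|\;m_1,m_2\big],$$

where $X\sim P_s$ and $X'\sim P_t$ are new independent observations. By (ii), $Q=O(1)$ on $\mathcal W$.

**Lemma A.1.** There is a sequence $\epsilon_d\to0$ such that, for every pair in $\mathcal P_d$, the pilot satisfies $\zeta\le\epsilon_d$ and $J(\hat w)\le\inf_{\mathcal W}J+\epsilon_d$ with probability at least $1-\epsilon_d$. On this event $E_s\hat w_s=1+o(1)$, and

$$Q(\hat w)\le\sum_sp_sE_s[w_s^2N_{\hat w}]+o(1)\tag{A.1}$$

uniformly over $w\in\mathcal W$ with $E_+w_+=E_-w_-=1$.

*Proof.* Put $u_j=(\mu_++\mu_-)/2-m_j$. This vector has mean zero and covariance $(\Sigma_++\Sigma_-)/(4k)$. Expand

$$(X-m_1)^T(X'-m_2)=(Z+u_1+s\delta/2)^T(Z'+u_2+t\delta/2).$$

The terms $Z^Tu_2$, $u_1^TZ'$, and $u_1^Tu_2$ have second moment $O(d/k)$. The terms containing $\delta$ have second moment $O(L_d\|\delta\|^2+\|\delta\|^4)=O(d/n)$. Also $E(Z^TZ')^2=O(d)$, and $E(\kappa-K)_+\le M_dK^{-1/2}$ by (iv). Therefore

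$$E\zeta=O(k^{-1/2}+M_dK^{-1/2})\to0.$$

For $\theta\in[0,1]$, convexity of the square gives

$$0\preceq B_{(1-\theta)w+\theta w'}\preceq(1-\theta)B_w+\theta B_{w'}.\tag{A.2}$$

The squared Frobenius norm is convex, and it is increasing on positive semidefinite matrices. Hence $J$ is convex. Its gradient has components $4p_sw_sN_w+2K(E_sw_s-1)$. Given the earlier data, the mean of $h^{(j)}$ differs from $\nabla J(w^{(j)})$ by $O(\zeta)$ in $L^1$. Moreover $|h^{(j)}|=O(K)$.

Truncation is the projection onto $\mathcal W$. For fixed $w\in\mathcal W$, it follows that

$$2k^{-1/2}\langle h^{(j)},w^{(j)}-w\rangle\le\|w^{(j)}-w\|^2-\|w^{(j+1)}-w\|^2+O(K^2/k).$$

Sum over $j$, take expectations, and use convexity to obtain

$$EJ(\hat w)-J(w)\le O(K^2k^{-1/2}+E\zeta)\to0.$$

The bound is uniform in $w$. Markov's inequality, applied to $\zeta$ and to $J(\hat w)-\inf J\ge0$, proves the first claim. On that event $J(\hat w)\le J(1)+\epsilon_d=O(1)$, so $E_s\hat w_s\to1$.

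Finally, let $w\in\mathcal W$ have unit means. Moving from $\hat w$ toward $w$ does not increase the penalty term in $J$. Hence (A.2) gives

$$Q(\hat w)-\epsilon_d\le Q((1-\theta)\hat w+\theta w)\le Q(\hat w)+2\theta\{\operatorname{tr}(B_{\hat w}B_w)-Q(\hat w)\}+O(\theta^2).$$

Take $\theta=\sqrt{\epsilon_d}$, and note that $\operatorname{tr}(B_{\hat w}B_w)=\sum_sp_sE_s[w_s^2N_{\hat w}]$. ∎

### Proof of Theorem 1

Condition on a pilot in the event of Lemma A.1. Write $B$, $N$, and $Q$ for the quantities (2) at $\hat w$. By Cauchy–Schwarz and (ii),

$$E_sN=d^{-1/2}\operatorname{tr}(\Sigma_sB)\le\sigma_s^2\sqrt Q.\tag{A.3}$$

The laws of $N(Z)$ are therefore tight. Pass to a subsequence on which they converge to $\Gamma_\pm$ and $\sqrt Q\to\beta$.

*Part (a).* Let $X_0=\mu_y+Z_0$ be a new point from class $y$. Given $X_0$, the variance of $V(X_0)$ is $O(K^2/n)$. Its conditional mean is within $O(\zeta)$ of $N(Z_0)$ in $L^1$. Thus $V(X_0)-N(Z_0)\to0$ in probability.

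Let $n_s'=n_s-5k$. Let $\bar w_s$ and $\bar Z_s$ be the main-sample averages of $\hat w_s(x_i)$ and $\hat w_s(x_i)Z_i$ in class $s$. Then $\bar w_s\to1$ in probability, and

$$S(X_0)=\sqrt{n/d}\,(y\delta/2+Z_0+u_4)^T\Big(\delta+\sum_ss\bar Z_s/\bar w_s\Big).$$

The term in $\delta^T\delta$ equals $yc$. For any fixed $v$, we have $E|v^T\bar Z_s|\le\eta^{-1}\sqrt{L_d}\|v\|$. In particular, $b_s=E\bar Z_s$ has norm $O(\sqrt{L_d})$. After multiplication by $\sqrt{n/d}$:

- $(Z_0+u_4)^T\delta$ and $\delta^T\bar Z_s$ are $O_P\{(L_d\sqrt{n/d})^{1/2}\}$;
- $(Z_0+u_4)^Tb_s$ is $O_P(L_d\sqrt{n/d})$;
- $u_4^T(\bar Z_s-b_s)$ has variance $O(1/k)$;
- $Z_0^T(\bar Z_s-b_s)$ has variance $O(1)$.

Consequently $S(X_0)=yc+T(Z_0)+o_P(1)$, where

$$T(z)=\sqrt{n/d}\sum_ss\,z^T(\bar Z_s-b_s).$$

For fixed $z$, this is a sum of independent centered variables, with variance

$$v(z)=\sum_s\frac n{n_s'}\left\{E_s[\hat w_s^2\kappa(z,Z)]-\frac{(z^Tb_s)^2}d\right\}.$$

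Lindeberg's replacement argument bounds $|Ee^{i\theta T(z)}-e^{-\theta^2v(z)/2}|$ by

$$O\Big(|\theta|^3n^{-1/2}d^{-3/2}\sum_sE_s|z^TZ|^3\Big).$$

Let $Z_0'$ be an independent copy of $Z_0$. For $z=Z_0$ and for $z=Z_0-Z_0'$, this bound has expectation $O(|\theta|^3M_d/\sqrt n)\to0$. In both cases $v(z)-N(z)\to0$ in probability, because $n_s'/n_s\to1$ and $E(z^Tb_s)^2/d=O(L_d^2/d)$. Moreover,

$$N(Z_0-Z_0')=N(Z_0)+N(Z_0')+o_P(1),$$

since $E(Z_0^TBZ_0')^2/d\le L_d^2Q/d\to0$.

Let $\hat\chi$ be the conditional expectation of $\exp\{i\theta T(Z_0)+i\theta'N(Z_0)\}$ given the main sample. Put $\chi=\int\exp(-\theta^2v/2+i\theta'v)\,d\Gamma_y(v)$. The case $z=Z_0$ gives $E\hat\chi\to\chi$. Since $T$ is linear, the case $z=Z_0-Z_0'$ gives $E|\hat\chi|^2\to|\chi|^2$. Hence $\hat\chi\to\chi$ in $L^2$ for every $(\theta,\theta')$, which proves (a).

*Part (b).* By (A.3) and Fatou's lemma, $E_sV\le\sigma_s^2\beta$ in the limit. If $\beta=0$, then $V=0$. Otherwise put $\varepsilon=3\eta\sigma_{\max}^2\beta$, and define

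$$f_s=\frac{H_s(N+\varepsilon)}{N+\varepsilon},\qquad w_s=\eta+(1-\eta)f_s.$$

Both functions have mean one. For large $d$, (A.3) and $\eta<1/2$ give $f_s\le(E_sN+\varepsilon)/\varepsilon\le1/\eta$. Thus $w\in\mathcal W$. Since $w_s^2\le\eta+f_s^2$,

$$E_s[w_s^2N]\le\eta E_sN+H_s(N+\varepsilon).$$

Insert this in (A.1). As $1/(v+\varepsilon)$ is bounded and continuous, we may pass to the limit. Dividing by $\beta$ gives

$$\beta\le\eta\sigma_{\max}^2+\sum_sp_sH_s(V/\beta+3\eta\sigma_{\max}^2)\le\sum_sp_sH_s(V/\beta+4\eta\sigma_{\max}^2).$$

The second inequality is the superadditivity of the harmonic mean.

Set $a=(V/\beta+4\eta\sigma_{\max}^2)/\gamma$. Then $a$ is bounded away from zero, $E_sa\le\sigma_s^2$, and $\beta\le\gamma\nu(G)$. Therefore $V\le\gamma\beta a\le\gamma^2a\nu(G)$. ∎

### Proof of Theorem 2

*Upper bound.* Pilots outside the event of Lemma A.1 contribute $o(1)$ to the risk. Choose populations, and pilots in that event, along which the conditional risk approaches its largest limit. Pass to a subsequence as in Theorem 1, and call the limit laws $\Pi_\pm$.

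Step 3 uses $O(j_0^4)$ cells, and block 5 is independent of the functions $S$ and $V$. The empirical errors of all cellwise constant rules are therefore uniformly accurate, with expected maximal deviation $O(j_0^2/\sqrt k)\to0$.

Any continuous, compactly supported $\phi:\mathbb R^2\to[0,1]$ is uniformly approximated by cellwise constant rules. By Theorem 1(a), its errors converge in probability to its errors under $\Pi_\pm$. Such functions are dense among all tests in $L^1(\Pi_++\Pi_-)$. Since $\rho$ is Lipschitz, the limiting risk of IWD is at most the best value of $\rho$ for distinguishing $\Pi_+$ from $\Pi_-$.

This value is zero if $V=0$. Otherwise, by Theorem 1(b), it is at most (4) with $c$ replaced by $c/\gamma$. For $x,y>0$, the optimal $b$ in the definition of $\psi$ satisfies $x\Phi'(b-t)=y\Phi'(b+t)$. Hence

$$0\le-t\,\partial_t\psi=2t\sqrt{xy}\,\Phi'(t)e^{-b^2/2}\le(x+y)/4.$$

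Replacing $c$ by $c/\gamma$ thus increases (4) by at most $\rho(1,1)(\log\gamma)/4$. This proves (b).

*Reduction to finite support.* Richter's (1957) theorem states that the integrals of $j$ integrable functions can be reproduced by a positive measure with at most $j$ atoms. Apply it to $\bar G$, using the functions $g_\pm$, $ag_\pm$, $g_\pm/a$, and the integrand of (4) at a maximizing $\lambda$. The resulting pair is admissible, has the same $\nu$, and has no smaller value of $r$. Thus seven atoms suffice.

*Lower bound.* Fix a finitely supported admissible $G$, and write $H_s=H_s(a)$ and $\nu=\nu(G)$. Its Kent pairs satisfy (ii)–(iv) for large $d$. Draw $\delta$ uniformly from the sphere specified by (i), and set

$$\mu_s=q_s\delta,\qquad q_s=s\,p_sH_s/\nu,$$

using $p_s=n/n_s$ in this definition. Then $q_+-q_-=1$ and $|q_s|\le1$. Reveal to the classifier all scales $a_i$, including the scale $a_0$ of the new point.

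On the sphere, the training likelihood is proportional to $\exp(\delta^TU)$, where $U=\sum_iq_{y_i}x_i/a_i$. Given $\delta$ and the scales,

$$U\sim N_d(\tau\delta,\tau I),\qquad \tau=\sum_iq_{y_i}^2/a_i=(n/\nu)\{1+o_P(1)\}.$$

Put $u=U/\|U\|$. Since $\tau\|\delta\|^2=o_P(d)$,

$$\delta^Tu=\sqrt{\tau/d}\,\|\delta\|^2+o_P(1)=2c/\sqrt\nu+o_P(1).$$

Given the training data and $\delta^Tu$, the component $\delta_\perp$ orthogonal to $u$ is uniform on a sphere of radius at most $\|\delta\|$. Let $\delta_\perp'$ be a conditionally independent copy. For a new point from class $s$, the chi-squared divergence of its orthogonal component from $N_{d-1}(0,a_0I)$ is

$$E\exp(q_s^2\delta_\perp^T\delta_\perp'/a_0)-1\le\exp\left\{\frac{\|\delta\|^4}{2a_0^2(d-1)}\right\}-1\to0,$$

because $\|\delta\|^4/d=4c^2/n$.

The conditional law of the new point is therefore within $o_P(1)$, in total variation, of $N_d(2cq_su/\sqrt\nu,\,a_0I)$. These two normal laws have standardized half-separation $c/\sqrt{a_0\nu}$. For each $\lambda\in\Lambda$, the prior average of $E(\lambda_+e_++\lambda_-e_-)$ is thus at least the integral in (4), minus $o(1)$, uniformly over classifiers. This gives the lower bound $r(G)$. Taking the supremum over $G$, and letting $\eta\to0$ in (b), proves (a).

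*Attainment in (c).* For the Kent pair, let $\hat a$ be the atom nearest to $\|Z\|^2/d$. Take $w_s\propto1/\hat a$ with mean one. For small $\eta$, this pair lies in $\mathcal W$. By spherical symmetry $B_w$ is a multiple of $I$, and $Q(w)\to\nu^2$. Lemma A.1 then gives $\beta\le\nu$.

For $Z=\sqrt a\,g$, we have $N(Z)=a\,d^{-1/2}\operatorname{tr}B+o_P(1)$, since $\operatorname{var}(d^{-1/2}g^TBg)=2Q/d$. Also

$$\eta^2\min a\le d^{-1/2}\operatorname{tr}B\le\sqrt Q.$$

Along a further subsequence, therefore, $V=a\nu'$ with $0<\nu'\le\nu$. The upper-bound argument now gives limiting risk at most $r(G)$. ∎

### Proof of Theorem 3

Write $F(y)=\Phi(-c/\sqrt y)$. For each of the three criteria, $(1/2,1/2)\in\Lambda$, and $\lambda_++\lambda_-\le1$ on $\Lambda$. Taking $G_+=G_-$, with mean at most one and harmonic mean $H$, shows that

$$R\ge EF(aH).\tag{A.4}$$

*Symmetrization.* For $x,y>0$ and $b=\frac12\log(x/y)$,

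$$\psi(x,y,t)=\sqrt{xy}\,e^{-t^2/2}\int\Phi'(u)\,e^{-|tu+b|}\,du.$$

A convolution of symmetric unimodal functions is largest at zero, so $\psi(x,y,t)\le2\sqrt{xy}\,\Phi(-t)$. For a finitely supported admissible pair, it follows that

$$r(G)\le\int F(a\nu)\,d\Omega(a),\qquad \Omega\{a\}=\sqrt{G_+\{a\}G_-\{a\}}.\tag{A.5}$$

In bounding the right side, we may assume $\nu\ge1/2$. Indeed, if $\nu<1/2$, replace $a$ by $a'=1-\theta+\theta a$ in both classes, where $\theta=1/\{2(1-\nu)\}$. The new pair is admissible. Superadditivity gives $\nu'\ge1/2$, and then $a'\nu'\ge a/\{4(1-\nu)\}\ge a\nu$.

Put $v(a)=(a^{-1/2}-a^{1/2},\,a^{1/2})^T$ and $D_s=\operatorname{diag}(1/H_s-1,\,1)$. Then

$$\int vv^T\,dG_s=D_s-(1-E_sa)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\preceq D_s.$$

For $M=\int vv^Td\Omega$, Cauchy–Schwarz gives $\|D_+^{-1/2}MD_-^{-1/2}\|\le1$. This matrix is similar to $D^{-1/2}MD^{-1/2}$, where $D=(D_+D_-)^{1/2}$. Hence $M\preceq D$. If some $D_s$ is singular, add $\varepsilon I$ to it and let $\varepsilon\to0$.

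Write $D=\operatorname{diag}(h-1,1)$. In the basis $(a^{-1/2},a^{1/2})$, the inequality $M\preceq D$ reads

$$\begin{pmatrix}h-\int a^{-1}d\Omega&1-\int d\Omega\\1-\int d\Omega&1-\int a\,d\Omega\end{pmatrix}\succeq0.$$

If $\Omega$ has mass less than one, place the missing mass at $(1-\int a\,d\Omega)/(1-\int d\Omega)$. By the determinant inequality, this point is positive, and the resulting probability law has $Ea\le1$ and $E(1/a)\le h$. Since $\nu\ge1/2$ and $H_+H_-\le\nu^2$,

$$(h-1)^2=1-\frac{2\nu-1}{H_+H_-}\le\left(\frac{1-\nu}\nu\right)^2.$$

The harmonic mean of this law is thus at least $\nu$. Rescaling it to have mean one only increases $aH$. By (A.4) and (A.5),

$$R=\sup\{EF(aH):Ea=1,\;H\ge1/2\}.\tag{A.6}$$

*Formula (5) and part (a).* In (A.6), the variable $Y=aH$ satisfies

$$EY=H,\qquad E(1/Y)=H^{-2},\qquad 1/2\le H\le1,\tag{A.7}$$

so it is feasible in (5). Conversely, if $Y$ is feasible in (5), then $a=Y/EY$ has $aH\ge Y$. By (A.4), the supremum in (5) equals $R$.

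Consider pairs consisting of a number $m\in[1/2,1]$ and a law of $Y$ with $E(2Y/m+m^2/Y)\le3$. They include the laws (A.7), and they are feasible in (5) by the arithmetic–geometric mean inequality. They form a compact set, by tightness on $(0,\infty)$ and Fatou's lemma. The maximum is therefore attained.

At a maximizer, the mean of $(2Y/m+m^2/Y,\,F(Y))$ lies in the convex hull of a connected plane curve. Any point in the convex hull of a connected planar set is a convex combination of two of its points (Eggleston 1958, theorem 18). Thus a two-point law is optimal, and $a=Y/EY$ proves (a).

*Part (b).* Suppose $R(c_1)>\Phi(-c_1)$. Feasibility implies $EY\le1$, so an optimal two-point law has one atom on each side of 1. For this fixed law, let

$$\Delta(c)=E\Phi(-c/\sqrt Y)-\Phi(-c).$$

The derivative $\Delta'$ is a combination of three distinct exponentials in $c^2$, so it has at most two positive zeros. The function $\Delta$ vanishes at $0$ and at infinity, and it is positive at $c_1$ and for all large $c$. If $\Delta(c_2)\le0$ for some $c_2>c_1$, it would have at least three critical points. Hence $R(c)>\Phi(-c)$ for all $c\ge c_1$. The set of such $c$ is open, so it has the form $(c_*,\infty)$.

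For $c=2.41$, let $c/\sqrt Y$ equal $1.5$ with probability $0.12$ and $3.6$ otherwise. Then $(EY)^2E(1/Y)<0.997$, while

$$EF(Y)>0.12\,\Phi(-1.5)>0.008>\Phi(-2.41).$$

Thus $c_*<2.41$.

Now let $c=2$, and assume (A.7). We claim that

$$F(y)\le F(1)+F'(1)\left\{y-1+\frac{(y-1)^2}{3y}\right\}.\tag{A.8}$$

With $u=1/y$, the derivatives of the two sides, divided by $F'(1)$, are $u^{3/2}e^{2(1-u)}$ and $(4-u^2)/3$. They agree at $u=1$. On $(0,2)$, the derivative of the logarithm of their ratio has the sign of

$$4u^3+u^2-16u+12=4(u-1)^2(u+2)+(u-2)^2>0.$$

For $u\ge2$ the second expression is nonpositive. The left side of (A.8) minus the right side therefore increases up to $y=1$ and decreases afterward, proving the claim.

The expectation of the expression in braces is $(4H-5+H^{-2})/3$. This is convex in $H$ and nonpositive at $H=2/3$ and $H=1$. Hence $EF(Y)\le F(1)$ when $H\ge2/3$.

For $1/2\le H\le2/3$, use $\max F'=F'(4/3)<0.058$ and $F(0.6)<0.005$. These give

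$$F(y)\le0.005+0.058(y-0.6)_+\le0.005+0.058\,(y-0.3)^2/y.$$

On this range, $E\{(Y-0.3)^2/Y\}=H-0.6+0.09H^{-2}\le0.27$. Thus $EF(Y)<0.021<\Phi(-2)$. Hence $R(2)=\Phi(-2)$, and $c_*\ge2$.

*Part (c).* Let $a=2c^2/t_0^2$ with probability $t_0^2/(4c^2)$, and let $a=1/2$ otherwise. Then $Ea\le1$ and $H\ge1/2$, so (A.4) gives $R\ge\kappa_0/(4c^2)$.

Conversely, $F(y)\le\kappa_0y/c^2$ for all $y$. For any $L>1$ and $H\le1$, this implies

$$F(y)\le\Phi(-c/\sqrt L)+\frac{\kappa_0}{c^2(1-1/L)^2}\,\frac{(y-H^2)^2}y.$$

Under (A.7), $E\{(Y-H^2)^2/Y\}=H-H^2\le1/4$. Multiply by $c^2$, let $c\to\infty$, and then let $L\to\infty$. ∎

### Proof of Theorem 4

It suffices to bound MWGE, the smallest of the three criteria. Take $x_i=y_i\delta/2+Z_i$ with $Z_i=\sqrt{a_i}\,g_i$. Let the scales have a common finitely supported law, with mean one and harmonic mean $H$. Each class has $2n$ observations.

The extreme singular values of a $d\times4n$ standard normal matrix are $\sqrt d+O_P(\sqrt n)$ (Davidson and Szarek 2001). Also $E\sum_i(\delta^TZ_i)^2=O(\sqrt{nd})$. We may therefore work on events of probability tending to one on which the empirical frequencies of the scales converge in each class, and

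$$\big\|(Z_i^TZ_j)_{ij}-d\operatorname{diag}(a_i)\big\|=o(d),\qquad\sum_i(\delta^TZ_i)^2=o(d).\tag{A.9}$$

For coefficients $\alpha_i$ summing to one in each class, put $A=\sum_i\alpha_i^2a_i$. Its minimum $A^*$ is attained at $\alpha_i^*\propto1/a_i$, and

$$nA^*\to H,\qquad A-A^*=\sum_ia_i(\alpha_i-\alpha_i^*)^2.\tag{A.10}$$

Uniformly in $\alpha$, (A.9) gives $\|\omega\|^2=dA\{1+o(1)\}$ and $\omega^T\delta/(2\|\omega\|)=c/\sqrt{nA}+o(1)$. Hence, for every cut-off,

$$\text{MWGE}\ge E_a\,\Phi\big(-c/\sqrt{a\,nA}\big)+o(1).\tag{A.11}$$

*Part (a).* For the centroid direction, $nA\to1$. Put mass just below $t_0^2/c^2$ at $a=c^2/t_0^2$, and put the rest at the point that makes $Ea=1$. Then (A.11) gives lower bounds arbitrarily close to $\kappa_0/c^2$. The inequality $F(y)\le\kappa_0y/c^2$ is strict except at $y=c^2/t_0^2>1$. Since a maximizer in (5) has $EY\le1$, we obtain $R<\kappa_0/c^2$.

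*Part (b).* Use a least favorable law from Theorem 3(a). It has two distinct atoms because $c>c_*$. By (A.11), it suffices to show that the DWD coefficients keep $nA-H$ bounded away from zero on the above events, for large $d$.

Suppose instead that $nA\to H$ along some sequence of data sets in these events and of tuning parameters. By (A.10), $2n\alpha_ia_i\to H$ in mean square over $i$. By (A.9),

$$y_i\omega^Tx_i=d\alpha_ia_i+o(d/n)=\frac{dH}{2n}\{1+o(1)\},$$

again in mean square. After discarding $o(n)$ indices, both relations hold uniformly.

Let $b$ be the fitted DWD intercept, and choose a class with $y_ib\ge0$. In that class $r_i=y_i\omega^Tx_i/\|\omega\|+|b|$. The retained margins are therefore positive, and $r_i/r_j\to1$ uniformly. By (1), $\alpha_i\propto\min(C,r_i^{-2})$ within the class, so $\alpha_i/\alpha_j\to1$ whatever the value of $C$. This contradicts $2n\alpha_ia_i\to H$, because both atoms occur with positive limiting frequency. ∎
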